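# How Much Must a Stochastic Predictor Disclose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aggregating Algorithm derandomizes any stochastic predictor: if with probability $p$ he loses no more than $L$ over $T$ trials, the learner loses no more than $cL+a\ln\frac1p$. The algorithm uses the joint distribution of all his random predictions. We ask what the learner can achieve if she knows only the joint distribution of every $m$ of them. For every nontrivial perfectly mixable game with finitely many outcomes we find the minimax regret to within a constant factor, uniformly in $T$, $m$, and small $p$. When $m\ge\ln\frac1p$ its order is $\ln\frac1p+\frac{\sqrt T}{m}\ln^{3/2}\frac1p$, capped at $T$. Thus regret of order $\ln\frac1p$ becomes possible when $m$ reaches $\sqrt{T\ln\frac1p}$. With an extra polylogarithmic factor in $m$ we also recover the constants $c$ and $a$, whether or not the game is perfectly mixable.

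**Keywords:** prediction with expert advice, derandomization, quantile regret, defensive forecasting, approximate degree

## 1. Introduction

Anyone who takes advice must decide how much to find out about the adviser. The theory of prediction with expert advice usually assumes that the learner knows the complete record of every expert. This is a mild assumption for a handful of experts, but a strong one for a continuum of them.

Vovk (1999) proposed viewing a large pool of experts, together with its prior, as a single *stochastic predictor* whose predictions $\xi_1,\xi_2,\dots$ are random variables. He showed that the Aggregating Algorithm (AA) of Vovk (1990) turns the statement "the stochastic predictor loses at most $L$ with probability at least $p$" into the sure bound

$$\mathrm{Loss}_T(\mathrm{Learner})\le c(\beta)L+a(\beta)\ln\frac1p. \tag{1}$$

He also stressed that such a predictor reveals his method of randomization, rather than a sample from it. Indeed, the AA depends on the whole joint distribution of $\xi_1,\dots,\xi_t$.

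A random process is described by its finite-dimensional distributions, so it is natural to ask up to what dimension they are needed. Is it enough to know the distributions of pairs of predictions? Is dimension $\ln\frac1p$ enough, as it is for tail bounds under limited independence? Or are all $T$ dimensions essential? We show that the threshold is $\sqrt{T\ln\frac1p}$, and we find the price of every smaller dimension (Theorem 1). Slightly above the threshold, (1) holds with its original constants, up to an arbitrarily small additive term (Theorem 2). For bounded losses, any increase in the coefficient of $L$ makes dimension $\ln\frac1p$ sufficient (Theorem 3).

To our knowledge this question has not been studied. Later bounds in terms of quantiles of the loss (Chaudhuri, Freund, & Hsu, 2009; Koolen & van Erven, 2015) also use the whole joint distribution. So do the polynomial potentials of Cesa-Bianchi and Lugosi (2003), because they involve the positive part of the regret. The closest known result is the upper bound $O(\sqrt{T/p})$ for pairs and the square loss, which follows from on-line linear regression (Section 2.2). For very small $m$, our rate is the one familiar from sums of $m$-wise independent variables (Schmidt, Siegel, & Srinivasan, 1995; Bun & Steinke, 2015).

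The threshold has the same order as the degree needed to approximate the OR of $T$ bits with error $p$ (Linial & Nisan, 1990; Nisan & Szegedy, 1994; Buhrman et al., 1999). Those results do not settle our problem. Beating the learner is a majority-type event, and uniform approximation of majority needs degree of order $T$ (Paturi, 1992). Moreover, our polynomials have to work on-line.

We borrow several tools. The learner uses defensive forecasting (Levin, 1976; Chernov et al., 2010), with potentials in the spirit of Foster, Rakhlin, and Sridharan (2018). The lower bound uses the duality between polynomials and matching marginals (cf. Bogdanov et al., 2016) and a variant of Špalek's (2008) interpolation nodes. The new ingredients are two supermartingales of low degree and a construction that hides a successful predictor among useless ones.

## 2. Partial disclosure

### 2.1. Protocol

A *game* consists of a finite outcome space $\Omega$, a prediction space $\Gamma$, and a loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$. We identify each prediction with its vector of losses, and assume that $\Gamma$ is a closed subset of $[0,\infty]^\Omega$ containing a point with finite coordinates. The game is *nontrivial* if no prediction is optimal for all outcomes at once.

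For $\beta\in\,]0,1[$, let $\mathcal K$ be the convex hull of the vectors $\beta^{\lambda(\cdot,\gamma)}$, $\gamma\in\Gamma$. It is compact. Let $c(\beta)$ be the least $c\ge1$ such that

$$\forall g\in\mathcal K\ \ \exists\gamma\in\Gamma\ \ \forall\omega:\quad\lambda(\omega,\gamma)\le c\log_\beta g(\omega). \tag{2}$$

We fix a $\beta$ for which $c(\beta)$ is finite, and put $\eta:=\ln\frac1\beta$ and $a(\beta):=c(\beta)/\eta$. The game is *perfectly mixable* if $c(\beta)=1$ for some $\beta$. The square-loss and log-loss games are examples.

Stochastic Predictor (SP) has a probability space $(\Theta,\mathcal F,\mathbf P)$, which Learner does not see. Expectation under $\mathbf P$ is written $\mathbf E$. The protocol has an integer parameter $m\ge2$.

> FOR $t=1,2,\dots,T$
>
> 1. SP chooses a random prediction $\xi_t:\Theta\to\Gamma$.
> 2. Learner is told the distribution of $(\xi_s)_{s\in I}$ for every $I\subseteq\{1,\dots,t\}$ with $|I|\le m$.
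> 3. Learner chooses $\gamma_t\in\Gamma$.
> 4. Reality announces $\omega_t\in\Omega$.

As usual, SP and Reality may collude. The total losses are the number $\mathrm{Loss}_T(\mathrm{Learner}):=\sum_{t\le T}\lambda(\omega_t,\gamma_t)$ and the random variable $\mathrm{Loss}_T(\mathrm{SP}):=\sum_{t\le T}\lambda(\omega_t,\xi_t)$. We are interested in the consequences of

$$\mathbf P\{\mathrm{Loss}_T(\mathrm{SP})\le L\}\ge p. \tag{3}$$

The *minimax regret* $R(T,m,p)$ is the infimum of those $R$ for which Learner can guarantee that, for every $L$, condition (3) implies $\mathrm{Loss}_T(\mathrm{Learner})\le L+R$. Throughout the paper,

$$\ell:=\ln\frac1p,\qquad m':=2\lfloor m/2\rfloor .$$

### 2.2. Examples

Let $T=3$, $m=2$, and $\Omega=\{0,1\}$. One stochastic predictor plays a uniformly random binary string with an even number of ones, and another does the same with an odd number of ones. Learner cannot tell them apart. Yet, whatever the outcomes, one of them is faultless with probability $\frac14$ and the other is never faultless.

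Pairs are nevertheless useful. In the square-loss game, regard $\xi_t$ as a vector in the unit ball of $L^2(\mathbf P)$. Learner knows the inner products of these vectors, so she can run on-line gradient descent (Cesa-Bianchi, Long, & Warmuth, 1996). The average of $\xi_t$ over the event in (3) is a linear functional of norm at most $p^{-1/2}$, and by convexity it loses at most $L$. Hence $R(T,2,p)=O(\sqrt{T/p})$.

## 3. Main results

### 3.1. Perfectly mixable games

The sign $\asymp$ means that the ratio of the two sides lies between two positive constants depending only on the game.

**Theorem 1.** *For every nontrivial perfectly mixable game there is $p_0>0$ such that, for all $T\ge1$, $m\ge2$, and $0<p\le p_0$,*

$$R(T,m,p)\asymp\begin{cases}\min\left\{T,\ \ell+\dfrac{\ell^{3/2}\sqrt T}{m}\right\}&\text{if }m\ge\ell,\\[3mm]\min\left\{T,\ \sqrt{mT}\;p^{-1/m'}\right\}&\text{if }m\le\ell.\end{cases}$$

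For fixed $p\le p_0$ the regret has order $1+\sqrt T/m$. So no fixed dimension improves on the rate $\sqrt T$, although full disclosure gives bounded regret. Since $\sqrt m\,e^{\ell/m}\ge\sqrt\ell$, the theorem also locates the threshold.

**Corollary 1.** *In the situation of Theorem 1, let $\ell=o(T)$. Then $R(T,m,p)=O(\ell)$ if and only if $\sqrt{T\ell}=O(m)$.*

### 3.2. Recovering the constants

The next result does not require perfect mixability.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<p\le1$, $0<\epsilon\le\frac12$, and*

$$m\ge C\left(\frac T\epsilon\ln\frac1{p\epsilon}\right)^{1/2}\ln^{3/2}\frac T\epsilon .$$

*Then Learner can guarantee that, for every $L$, condition (3) implies*

$$\mathrm{Loss}_T(\mathrm{Learner})\le c(\beta)L+a(\beta)\left(\ln\frac1p+\epsilon\right).$$

By Corollary 1, for fixed $\epsilon$ the condition on $m$ is optimal up to the factor $\ln^{3/2}T$.

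### 3.3. Bounded loss functions

The number of trials does not appear in (1). For bounded losses we can remove it from our bound too, provided Learner is given $L$.

**Theorem 3.** *Let $\lambda$ be bounded, $L\ge0$, and $m\ge\ell\ge2$. Learner has a strategy such that, for every $T$, condition (3) implies*

$$\mathrm{Loss}_T(\mathrm{Learner})\le c(\beta)L+C\left(\ell+\frac{\ell^{3/2}\sqrt L}{m}\right),$$

*where $C$ depends only on the game and $\beta$.*

In particular, $m=\lceil\ell\rceil$ gives the bound $(c(\beta)+\epsilon)L+O(\ell/\epsilon)$ for all $\epsilon\in\,]0,1]$. In bounded games, then, high dimensions are needed only to make the coefficient of $L$ exact.

## 4. Learner's algorithm

### 4.1. Forecasts and tests

A *forecast* is a strictly positive probability distribution $q$ on $\Omega$. We write $E_q$ for averaging over $\omega$ under $q$, as opposed to $\mathbf E$, which averages over $\Theta$.

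Let $g_q$ maximize $E_q\ln g$ over $g\in\mathcal K$. The maximizer is strictly positive, and it is unique by strict concavity. By compactness it is continuous in $q$. The first-order condition for a maximum is

$$E_q(g/g_q)\le1\quad\text{for all }g\in\mathcal K. \tag{4}$$

Let $\gamma(q)$ be a prediction supplied by (2) for $g=g_q$ and $c=c(\beta)$.

A *test* is a continuous function $u(q,\xi,\omega)\ge0$, where $\xi\in\Gamma$, such that $E_qu\le1$ for all $q$ and $\xi$. We abbreviate $u(q_t,\xi_t,\omega_t)$ to $u_t$, and do the same for other functions. By (4),

$$u^*:=\beta^{\lambda(\omega,\xi)}/g_q(\omega)$$

is a test. If Learner plays $\gamma_t=\gamma(q_t)$ and we put $\widehat L_t:=-\sum_{s\le t}\ln g_{q_s}(\omega_s)$, then

$$\mathrm{Loss}_t(\mathrm{Learner})\le a(\beta)\widehat L_t,\qquad\prod_{s\le t}u_s^*=\exp\bigl(\widehat L_t-\eta\,\mathrm{Loss}_t(\mathrm{SP})\bigr). \tag{5}$$

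Thus a bound $\widehat L_T-\eta L\le r$ gives $\mathrm{Loss}_T(\mathrm{Learner})\le c(\beta)L+a(\beta)r$.

### 4.2. Description of the algorithm

A function of several variables has *degree* $m$ if it is a finite sum of continuous functions, each involving at most $m$ of the variables. Degrees add under multiplication.

A *supermartingale* is a sequence of nonnegative continuous functions $\Psi_t$ of $(q_s,\xi_s,\omega_s)_{s\le t}$ such that $E_{q_t}\Psi_t\le\Psi_{t-1}$ identically, the average being over $\omega_t$. It has degree $m$ if each $\Psi_t$ has degree $m$ in $\xi_1,\dots,\xi_t$ when the forecasts and outcomes are fixed. In that case Learner's information determines $\mathbf E\Psi_t$ for every candidate pair $(q_t,\omega_t)$. Our algorithm takes such a $\Psi$ and a number $\epsilon>0$ as parameters.

> **Algorithm 1.** AT EVERY TRIAL $t$, Learner
>
> 1. finds a forecast $q_t$ such that $\mathbf E\Psi_t\le\mathbf E\Psi_{t-1}+\epsilon2^{-t}$ for every value of $\omega_t$;
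> 2. outputs $\gamma(q_t)$.

**Lemma 1.** *The required forecast always exists. Consequently, $\mathbf E\Psi_t\le\Psi_0+\epsilon$ for all $t$.*

**Proof:** We use Levin's lemma (see Chernov et al., 2010, Section 3.3). It says that if $f(\pi,\omega)$ is continuous in the distribution $\pi$ on $\Omega$ and $E_\pi f(\pi,\cdot)\le F$ for all $\pi$, then some $\pi$ satisfies $f(\pi,\omega)\le F$ for all $\omega$.

Let $f(\pi,\omega)$ be the value of $\mathbf E\Psi_t$ at $q_t=(1-\delta)\pi+\delta/|\Omega|$ and $\omega_t=\omega$. It is continuous because $\Gamma$ is compact. Since $f\ge0$ and $\pi\le q_t/(1-\delta)$, we may take $F=\mathbf E\Psi_{t-1}/(1-\delta)$. Now choose $\delta>0$ small enough. □

The choice $\Psi_t=\prod_{s\le t}u^*_s$ gives (1) up to an arbitrarily small term, but its degree is $t$. We need substitutes of lower degree.

## 5. Proofs

The letter $C$ denotes positive constants that may change from line to line. They are absolute in Sections 5.1 and 5.4 and in Lemmas 5 and 6. Elsewhere they may depend on the game and $\beta$.

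### 5.1. Preliminary results

In this subsection $U>0$, $k$ is an integer, and

$$1\le k\le m/2,\qquad v\ge\max\{k,\ 36Uk^2/m^2\}. \tag{6}$$

**Lemma 2.** *There is a polynomial $A$ of degree at most $m-2k$, nonincreasing on $[0,U]$, such that*

$$(1+V/v)^{-2k}\le A(V)\le8^k(1+V/v)^{-2k},\qquad0\le V\le U.$$

**Proof:** Put $D:=\lfloor\frac m{4k}+\frac12\rfloor\ge1$. Then $D\ge\frac m{6k}$, so $D^2v\ge U$. If $D=1$, take $A:=1$. Otherwise let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$, and put

$$Y(V):=\frac{\mathcal T_D(1-2V/U)}{\mathcal T_D(1+2v/U)},\qquad h(V):=\frac32\cdot\frac{1-Y(V)}{1+V/v}.$$

Since $Y(-v)=1$, the function $h$ is a polynomial of degree $D-1$. Since $\mathcal T_D(1+x)\ge1+D^2x$ for $x\ge0$, we have $|Y|\le\frac13$ on $[0,U]$. Hence $1\le(1+V/v)h(V)\le2$ there. Set

$$A(V):=(1+U/v)^{-2k}+\frac{2k}v\int_V^Uh(x)^{2k+1}\,\mathrm dx.$$

If $h(x)$ were replaced by $(1+x/v)^{-1}$, this would equal $(1+V/v)^{-2k}$. Both inequalities follow. The degree is $(2k+1)(D-1)+1\le4k(D-1)\le m-2k$. □

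Given a test $u$, put

$$z:=\ln\frac{1+u}2,\qquad d:=-E_qz,\qquad M_t:=\sum_{s\le t}(z_s+d_s),\qquad V_t:=\sum_{s\le t}d_s.$$

Averaging a likelihood ratio with 1 in this way is a standard device (van de Geer, 2000). We have $z\ge-\ln2$, $z\ge\frac12\ln u$, and $E_qe^z\le1$. Therefore $0\le d\le\ln2$ and $V_t\le t$. Both $M_t$ and $V_t$ have degree 1.

**Lemma 3.** *There is a polynomial $\Phi(M,V)$ of total degree at most $m$ such that, as long as $V_t\le U$, the sequence $\Phi_t:=\Phi(M_t,V_t)$ is a supermartingale with the following properties, where $C_1:=3000$:*

1. *$\Phi_0\le(C_1kv)^k$;*
2. *if $\prod_{s\le t}u_s\ge e^r$ and $r\ge0$, then $\Phi_t\ge\min\{r/2,v\}^{2k}$.*

**Proof:** For $z\ge-\ln2$ and $i\ge2$ we have $|z|^i/i!\le2(e^z-1-z)$. Also $E_q(e^z-1-z)\le d$. Hence $X:=z+d$ satisfies

$$E_qX=0,\qquad E_q|X|^i\le2^iE_q|z|^i\le2^{i+1}\,i!\,d.$$

Let $N=N(M):=M^2+64k^2$. Factoring $N(M+X)$ into two complex linear factors shows that the coefficient of $X^i$ in $N(M+X)^j$ is at most $\binom{2j}iN^{j-i/2}$ in absolute value. For $1\le j\le k$ we have $4j/\sqrt N\le\frac12$, and so

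$$E_qN(M+X)^j\le N^j+2dN^j\sum_{i\ge2}\left(\frac{4j}{\sqrt N}\right)^i\le N^j+64k^2d\,N^{j-1}. \tag{7}$$

With $A$ from Lemma 2, define

$$A_k:=A,\qquad A_{j-1}(V):=64k^2\int_V^UA_j(x)\,\mathrm dx,\qquad\Phi(M,V):=\sum_{j=0}^kN(M)^jA_j(V).$$

The $j$th term has degree at most $2j+(m-2k)+(k-j)\le m$. All $A_j$ are nonnegative and nonincreasing on $[0,U]$. So for $0\le V\le V+d\le U$,

$$A_{j-1}(V+d)+64k^2d\,A_j(V+d)\le A_{j-1}(V),\qquad A_k(V+d)\le A_k(V).$$

Together with (7), this gives $E_q\Phi(M+X,V+d)\le\Phi(M,V)$.

For $1\le i\le k$, repeated integration gives

$$A_{k-i}(0)=(64k^2)^i\int_0^U\frac{x^{i-1}}{(i-1)!}A(x)\,\mathrm dx\le(64k^2)^i\,\frac{8^kv^i}{(i-1)!},$$

because $\int_0^\infty y^{i-1}(1+y)^{-2k}\,\mathrm dy\le1$. Since $v\ge k$, we have $v^i\le(v/k)^kk^i$ for $0\le i\le k$. Therefore

$$\Phi(0,0)\le(512k^2)^k(v/k)^k(1+ke^k)\le(C_1kv)^k.$$

Finally, under the hypothesis of part 2, $M_t-V_t\ge r_0:=\min\{r/2,v\}$. Hence

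$$\Phi_t\ge M_t^{2k}A(V_t)\ge\left(\frac{r_0+V_t}{1+V_t/v}\right)^{2k}\ge r_0^{2k}.\qquad\square$$

### 5.2. Proof of Theorem 1: upper bound

Take $\beta$ with $c(\beta)=1$, and let $p_0\le e^{-2}$. Apply Lemma 3 with $u=u^*$ and $U=T$. Algorithm 1 can ensure $\mathbf E\Phi_T\le3(C_1kv)^k$. Assume (3), and put $r:=\widehat L_T-\eta L$. By (5), $\prod u_t\ge e^r$ with probability at least $p$. So

$$\min\{r/2,v\}\le p^{-1/(2k)}\sqrt{3C_1kv}. \tag{8}$$

If $m\ge\ell$, choose $k:=\lfloor\ell/2\rfloor$ and $v:=4e^4C_1(k+Uk^2/m^2)$. Then (6) holds and $p^{-1/(2k)}\le e^2$, so the right-hand side of (8) is less than $v$. Hence

$$r\le C\left(\ell+\ell^{3/2}\sqrt U/m\right). \tag{9}$$

Learner can alternatively obtain regret $CT$ by repeating one prediction with finite losses. This proves the first case.

If $m\le\ell$, we may assume $m\le T$, since otherwise the claimed bound is of order $T$. Choose $k:=m'/2$ and $v:=9T$. If the right-hand side of (8) is less than $9T$, then $r\le C\sqrt{mT}\,p^{-1/m'}$. If not, the claimed bound is again of order $T$. □

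### 5.3. Proof of Theorem 1: lower bound

We use the pool $\mathcal X:=\{-1,0,1\}^T$. Informally, $x_t=1$ means that the elementary predictor $x$ guesses the outcome of trial $t$ correctly, $x_t=-1$ that he guesses wrongly, and $x_t=0$ that he abstains.

A distribution on $\mathcal X$ is *balanced* if it is invariant under changing the sign of any coordinate. A function $Q\ge0$ on $\mathcal X$ is *admissible* if it has degree $m$ and its mean is at most 1 under every balanced distribution. We say that $s>0$ *can be hidden with probability* $\pi$ if there is a permutation-invariant distribution $G$ on $\{x\in\{0,1\}^T:\sum_t x_t\ge s\}$ such that $\int Q\,\mathrm dG\le1/\pi$ for all admissible $Q$.

**Lemma 4.** *In a nontrivial game, if $s$ can be hidden with probability $\pi\ge4|\Omega|p$, then $R(T,m,p)\ge s/C$.*

**Proof:** Regard measures on $\mathcal X$ as linear functionals on the functions of degree $m$. The compact convex set $\{\mu-\pi G:\mu\text{ balanced}\}$ meets the finitely generated cone of nonnegative measures. Otherwise, separation would give $Q\ge0$ of degree $m$ with $0<\max_\mu\int Q\,\mathrm d\mu<\pi\int Q\,\mathrm dG$, and rescaling $Q$ would contradict the hypothesis. So there is a distribution $\nu\ge\pi G$ whose marginals of dimension at most $m$ are those of a balanced distribution.

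Let $\gamma^0$ minimize $\sum_\omega\lambda(\omega,\gamma)$. By nontriviality there are $\omega^+$ and $\gamma^+$ with

$$\Delta:=\lambda(\omega^+,\gamma^0)-\lambda(\omega^+,\gamma^+)>0.$$

Draw $\omega_1,\dots,\omega_T$ independently and uniformly in advance. Put $y_t:=1$ if $\omega_t=\omega^+$ and $y_t:=-1$ otherwise. SP uses the probability space $(\mathcal X,\nu)$ and the predictions

$$\xi_t(x):=\begin{cases}\gamma^+&\text{if }x_ty_t=1,\\\gamma^0&\text{otherwise.}\end{cases}$$

The distributions shown to Learner do not depend on the outcomes. Hence $\gamma_t$ is independent of $\omega_t$, and Learner's expected loss is at least that of always playing $\gamma^0$.

Each $x\in\{0,1\}^T$ loses exactly $\Delta H(x)$ less than $\gamma^0$, where $H(x):=\#\{t:x_t=y_t=1\}$. Let $f$ be the fraction of trials with $y_t=1$. We use twice the fact that a $[0,1]$-valued variable with mean $b$ is at least $b/2$ with probability at least $b/2$. First, $f\ge1/(2|\Omega|)$ with probability at least $1/(2|\Omega|)$ over the outcomes. Second, $H(x)/\sum_tx_t$ has mean $f$ under $G$, so for such outcomes

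$$\nu\{H\ge s/(4|\Omega|)\}\ge\pi/(4|\Omega|)\ge p.$$

Thus (3) always holds with $L$ equal to the loss of $\gamma^0$. With probability at least $1/(2|\Omega|)$, it holds with $L$ smaller by $\Delta s/(4|\Omega|)$. The expected regret is therefore at least $\Delta s/(8|\Omega|^2)$. □

The next lemma hides predictors who guess rarely, but always correctly, among predictors who guess more often.

**Lemma 5.** *For every integer $k$ with $1\le k\le\min\{m,T\}$, the number $\max\{k,\ k^{3/2}\sqrt T/(9m)\}$ can be hidden with probability $C^{-k}$.*

**Proof:** An admissible $Q$ is at most $2^k$ at every point with $k$ nonzero coordinates. So $k$ can be hidden with probability $2^{-k}$. Put $h:=\lfloor Tk/(38m^2)\rfloor$. If $h=0$, then $k^{3/2}\sqrt T/(9m)<k$ and we are done. Assume $h\ge1$, and put

$$s:=k\lfloor\sqrt h\rfloor,\qquad I:=\{2s,2s+2,\dots,4s-2\}.$$

Let $G$ choose $M$ uniformly from the $s$ elements of $I$, and then a uniform point of $\{0,1\}^T$ with $M$ ones. Notice that $M\ge k\sqrt h\ge k^{3/2}\sqrt T/(9m)$.

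Let $Q$ be admissible, and let $\bar Q(M,V)$ be its average over the points with $\sum x_t=M$ and $\sum x_t^2=V$. This average agrees with a polynomial of degree at most $m$ in $(M,V)$, by the symmetrization argument of Minsky and Papert (1969). Indeed, the probability of a given pattern on $j$ coordinates is a constant times a product of falling factorials, of total order $j$, in $\frac{V+M}2$, $\frac{V-M}2$, and $T-V$.

We extrapolate in $V$ to the point $V=M$. Put $n:=\lceil m/k\rceil+1\le3m/k$ and $J:=\{2,3\}\cup\{1,4,9,\dots,n^2\}$, and use the nodes

$$V_{b,j}:=2h(2kb+j),\qquad b\in J,\quad0\le j<k.$$

There are more than $m$ nodes, and all are even. They lie between $4hk>\max I$ and $2hk(2n^2+1)\le T$. Lagrange's formula gives, for $M\in I$,

$$\bar Q(M,M)\le\sum_{b,j}w_{b,j}\,\bar Q(M,V_{b,j}),\qquad w_{b,j}:=\prod_{(b',j')\ne(b,j)}\frac{V_{b',j'}}{|V_{b',j'}-V_{b,j}|}. \tag{10}$$

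We now bound $w_{b,j}$. The factors with $b'=b$ contribute at most

$$\frac{(3bk)^{k-1}}{j!\,(k-1-j)!}\le(6e)^kb^{k-1}.$$

For each $b'\ne b$ there are $k$ factors, each at most

$$\frac{2b'+1}{2|b-b'|-1}\le\frac{b'}{|b-b'|}\exp\left(\frac1{b'}+\frac1{|b-b'|}\right).$$

The sum of these exponents over $b'\in J\setminus\{b\}$ is bounded by an absolute constant, because $|i^2-i'^2|\ge(i-i')^2$ for positive integers $i,i'$. Furthermore, $\prod_{b'\ne b}b'/|b-b'|\le Cb^{-2}$. For $b\in\{2,3\}$ this holds because the infinite product converges. For $b=i^2$, the other squares contribute

$$\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le2,$$

and the elements 2 and 3 contribute at most $Cb^{-2}$. Altogether,

$$w_{b,j}\le C^kb^{k-1}b^{-2k}\le C^kb^{-2}. \tag{11}$$

Let $V$ be a node. The uniform distribution on the points with $V$ nonzero coordinates is balanced. Under it, $\sum x_t$ equals a given $M\in I$ with probability

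$$2^{-V}\binom V{(V+M)/2}\ge\frac{e^{-M^2/V}}{\sqrt{2V}}\ge\frac{e^{-4k}}{\sqrt{2V}}.$$

Here we used the standard estimates $\binom Vi\ge e^{V\mathrm H(i/V)}/\sqrt{2V}$ and $\mathrm H(\frac{1+x}2)\ge\ln2-x^2$, where $\mathrm H$ is the binary entropy in nats. Admissibility therefore gives $\sum_{M\in I}\bar Q(M,V)\le e^{4k}\sqrt{2V}$.

Combine this with (10) and (11). Since $V_{b,j}\le6hkb$ and $s\ge k\sqrt h/2$,

$$\int Q\,\mathrm dG=\frac1s\sum_{M\in I}\bar Q(M,M)\le C^k\sum_{b\in J}b^{-3/2}\le C^k.\qquad\square$$

**Lemma 6.** *Every integer $s$ with $\sqrt{mT}\le s\le T/2$ can be hidden with probability $\bigl(\sqrt{mT}/(Cs)\bigr)^{m'}$.*

**Proof:** Let $Q$ be admissible and $\delta:=s/T$. For $\alpha\in[\delta,1]$, let $F(\alpha)$ be the mean of $Q$ when the coordinates are independent and equal $\pm1$ with probabilities $(\alpha\pm\delta)/2$. Then $F$ is a polynomial of degree at most $m$. Interpolation at the points $\frac12+\frac i{2m}$, $0\le i\le m$, gives

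$$F(\delta)\le\sum_{i=0}^m\frac{(2m)^m}{i!\,(m-i)!}\max_{[1/2,1]}F\le(4e)^m\max_{[1/2,1]}F.$$

Fix $\alpha\ge\frac12$ and condition on the set of nonzero coordinates. Their signs are independent with mean $\delta/\alpha\le2\delta$. On this Boolean cube, $Q'(x):=Q(x)+Q(-x)$ is a multilinear polynomial of degree at most $m'$. It satisfies $Q'\ge Q$ and $\|Q'\|_1\le2$, where norms refer to the uniform distribution.

A polynomial $f$ of degree at most $j$ on the cube satisfies $\|f\|_2\le e^j\|f\|_1$ (O'Donnell, 2014, Theorem 9.22). Put $y:=4s^2/T\ge m$. Applying the Cauchy–Schwarz inequality to the coefficients of $Q'$, we bound the conditional mean of $Q$ by

$$2e^{m'}\Biggl(\sum_{j\le m'}\frac{y^j}{j!}\Biggr)^{1/2}\le2e^{m'+m/2}\left(\frac ym\right)^{m'/2}.$$

Since $m\le\frac32m'$, it follows that $F(\delta)\le(Cs/\sqrt{mT})^{m'}$.

For $\alpha=\delta$ the point $x$ lies in $\{0,1\}^T$, and $\sum x_t$ is binomial with integer mean $s$. Such a mean is also a median. Let $G$ be this distribution conditioned on $\sum x_t\ge s$. Then $\int Q\,\mathrm dG\le2F(\delta)$. □

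We can now finish the proof. Put $k:=\min\{T,m,\lfloor\kappa\ell\rfloor\}$. Choose the constant $\kappa\in\,]0,1]$, and then $p_0$, so small that $k\ge1$ and the probability in Lemma 5 is at least $4|\Omega|p$. Lemmas 4 and 5 give

$$R(T,m,p)\ge\bigl(k+k^{3/2}\sqrt T/m\bigr)/C.$$

For $m\ge\ell$ this is the required bound, since either $k=T$ or $k\asymp\ell$.

For $m\le\ell$, either $k=T$ or $k\asymp m$, so we get $R(T,m,p)\ge\min\{T,\sqrt{mT}\}/C$. Put

$$s:=\bigl\lfloor\min\{T/2,\ \kappa'\sqrt{mT}\,p^{-1/m'}\}\bigr\rfloor,$$

where $\kappa'>0$ is a small constant. If $s<\sqrt{mT}$, the bound just obtained is already of the required order. Otherwise Lemma 6 hides $s$ with probability at least $4|\Omega|p$, and Lemma 4 gives $R(T,m,p)\ge s/C$. □

*Remark 1.* The outcomes in Lemma 4 do not depend on Learner's moves. The lower bound therefore also holds, in expectation, for a randomized Learner.

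### 5.4. Proof of Theorem 2

The idea is to expand the square root of $\prod u^*_t$, truncate the expansion, and square it again. Lemma 3 will cover the cases in which the truncation is inaccurate.

Put

$$\delta:=\frac\epsilon T,\qquad\Lambda:=\ln\frac1\delta,\qquad k:=\left\lceil\ln\frac4{p\epsilon}\right\rceil,\qquad n_0:=\lceil C_2k\Lambda\rceil,\qquad n:=\lceil n_0/\epsilon\rceil,$$

where $C_2$ is a large absolute constant. By the hypothesis, we may assume that $m$ exceeds any fixed multiple of $\Lambda\sqrt{Tn}$. If $n>T$, then $m\ge T$ and we can use the supermartingale $\prod u_t^*$ itself. So assume $n\le T$.

*The first supermartingale.* Define

$$\alpha:=\sqrt{(1-\delta)u^*+\delta},\qquad\rho:=E_q\alpha,\qquad w:=\frac\alpha\rho-1,\qquad W_t:=-2\sum_{s\le t}\ln\rho_s.$$

Since $E_q\alpha^2\le1$, we have $\sqrt\delta\le\rho\le1$ and $0\le W_t\le T\Lambda$. Also $E_qw=0$ and $1+E_qw^2\le\rho^{-2}\le1/\delta$. Let

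$$B_{j,t}:=\sum_{I\subseteq\{1,\dots,t\},\ |I|\le j}\ \prod_{s\in I}w_s,\qquad B_{-1,t}:=0.$$

The recursion $B_{j,t}=B_{j,t-1}+w_tB_{j-1,t-1}$ gives

$$E_{q_t}B_{j,t}^2=B_{j,t-1}^2+(E_{q_t}w_t^2)\,B_{j-1,t-1}^2.$$

Consequently the functions

$$G_t:=\frac1{n+1}\sum_{j=0}^nB_{j,t}^2,\qquad H_t:=\frac1{n+1}\sum_{j=0}^n\left(1+\frac{T-t}\delta\right)^{n-j}B_{j,t}^2$$

satisfy

$$E_{q_t}G_t\le\rho_t^{-2}G_{t-1},\qquad E_{q_t}H_t\le H_{t-1},\qquad G_t\le H_t.$$

Put $\tau:=\epsilon(T+1)^{-1}(1+T/\delta)^{-n}$. For $b>0$ and $0<\sigma<1$, the function $e^{-x}$ can be approximated within $\sigma$ on $[0,b]$ by a polynomial of degree $O\bigl(\sqrt{\max\{b,\ln(1/\sigma)\}\ln(1/\sigma)}\bigr)$ (Sachdeva & Vishnoi, 2013, Theorem 3.3). Since $\ln\frac1\tau=O(n\Lambda)$, there is a polynomial $P$ of degree $O(\Lambda\sqrt{Tn})$ with $e^{-x}\le P(x)\le e^{-x}+\tau$ on $[0,T\Lambda]$. Set

$$\Psi_t:=G_tP(W_t)+\tau(T-t)H_t.$$

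Its degree is $2n+\deg P\le m$, and $\Psi_0\le1+\epsilon$. It is a supermartingale because

$$E_{q_t}\Psi_t\le G_{t-1}e^{-W_{t-1}}+\tau(T-t+1)H_{t-1}\le\Psi_{t-1}.$$

*The second supermartingale.* Since $E_q(\alpha-1)^2\le2(1-\rho)$, the function

$$u:=\alpha+\tfrac14(\alpha-1)^2+\tfrac12(1-\rho)$$

is a test. Apply Lemma 3 to it with $U:=T$ and $v:=eC_1k$. Condition (6) holds because $m\ge2\sqrt{Tk}\ge2k$. Put $\Phi^*:=4\Phi/(pv^{2k})$. Then $\Phi_0^*\le4e^{-k}/p\le\epsilon$, and $\Phi^*_T\ge4/p$ whenever $\prod u_t\ge e^{2v}$.

*Accuracy of the truncation.* We claim that

$$\prod_{t\le T}\alpha_t\ge1\quad\Longrightarrow\quad\Psi_T+\Phi_T^*\ge\min\Bigl\{\frac4p,\ (1-\epsilon)^3\prod_{t\le T}\alpha_t^2\Bigr\}. \tag{12}$$

We may assume $\prod u_t<e^{2v}$. Since $u\ge\alpha$, both $\sum\ln\alpha_t$ and $\sum\ln(u_t/\alpha_t)$ then lie in $[0,2v]$. We have

$$\frac u\alpha\ge\cosh^2\frac{\ln\alpha}2,\qquad\frac u\alpha\ge1+\frac{1-\rho}8;$$

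for the second inequality, treat $\alpha\le2$ and $\alpha>2$ separately. Writing $\phi(y):=\min\{y^2,|y|\}$, we deduce

$$\sum_t\phi(\ln\alpha_t)\le Ck,\qquad\sum_t(1-\rho_t)\le Ck.$$

On $[\sqrt\delta,1]$ we have $-\ln\rho\le C\Lambda(1-\rho)$, so $W_T\le Ck\Lambda$. Put $y_t:=\ln(1+w_t)=\ln\alpha_t-\ln\rho_t$. Since $\phi$ is 2-Lipschitz,

$$0\le\sum_ty_t\le Ck\Lambda,\qquad\sum_t\phi(y_t)\le Ck\Lambda.$$

For real $y$ and complex $\zeta$ with $|\zeta|=2$,

$$\ln|1+\zeta(e^y-1)|\le y\operatorname{Re}\zeta+C\phi(y).$$

For $|y|\le1$ this follows from $\ln|1+\zeta w|\le w\operatorname{Re}\zeta+2w^2$. For $|y|>1$ the left-hand side is at most $3|y|$.

Hence the polynomial $f(\zeta):=\prod_t(1+\zeta w_t)$ has modulus at most $e^{Ck\Lambda}$ on $|\zeta|=2$, while $f(1)\ge1$. The number $B_{j,T}$ is the sum of its first $j+1$ coefficients. By Cauchy's estimates,

$$|f(1)-B_{j,T}|\le2^{-j}e^{Ck\Lambda}\le\epsilon\qquad\text{for }j\ge n_0,$$

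provided $C_2$ is large enough. These $j$ form a fraction at least $1-\epsilon$ of $\{0,\dots,n\}$, so $G_T\ge(1-\epsilon)^3f(1)^2$. Since $f(1)^2e^{-W_T}=\prod\alpha_t^2$, claim (12) follows.

*Conclusion.* Algorithm 1, applied to $\Psi+\Phi^*$, ensures $\mathbf E(\Psi_T+\Phi_T^*)\le1+3\epsilon<4$. Assume (3), and put $r:=\widehat L_T-\eta L$. By (5), with probability at least $p$,

$$\prod_t\alpha_t^2\ge(1-\delta)^Te^r\ge(1-\epsilon)e^r.$$

Either $(1-\epsilon)e^r<1$, or (12) gives $p(1-\epsilon)^4e^r\le1+3\epsilon$. In both cases $r\le\ell+9\epsilon$. It remains to replace $\epsilon$ by $\epsilon/9$. □

### 5.5. Proof of Theorem 3

Put $b:=e^{\eta\max\lambda}$, so that $1/b\le g_q\le1$. Let $h(q):=E_q(1/g_q-1)\le b$ and $H_t:=\sum_{s\le t}h(q_s)$. Writing $x^+:=\max\{x,0\}$, define

$$u:=1+(u^*-1)^+-\kappa\,(1-u^*)^+,\qquad\kappa:=\frac{E_q(u^*-1)^+}{E_q(1-u^*)^+}\in[0,1],$$

with $0/0:=0$. The function $u$ is continuous, because $(1-u^*)^+$ vanishes wherever the denominator does. It is a test, and $u\ge u^*$. The corresponding $d$ from Section 5.1 satisfies

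$$d\le E_q(1-u)^+=E_q(u^*-1)^+\le h(q).$$

Hence $V_t\le H_t$.

The product $Z_t:=\prod_{s\le t}\bigl(g_{q_s}(\omega_s)/E_{q_s}g_{q_s}\bigr)$ is a supermartingale that does not involve SP. Since $1-E_qg_q\ge h(q)/b$, we have $Z_t\ge\exp(H_t/b-\widehat L_t)$.

Let $U:=C_3(L+\ell)$ with $C_3$ large. Choose $k$ and $v$ as in the derivation of (9), and take $\Phi$ from Lemma 3 for the test $u$. At trial $t$, provided $H_{t-1}\le U-b$, Learner runs Algorithm 1 with $\epsilon=1$ on $\Phi/(C_1kv)^k+Z$. Otherwise she predicts arbitrarily. The proviso ensures that $V_t\le U$ for every choice of $q_t$.

Assume (3). Since losses are nonnegative, it also holds at every $t\le T$. If the proviso has held up to trial $t$, then $\mathbf E\Phi_t\le3(C_1kv)^k$ and $Z_t\le3$. The derivation of (9) and the bound on $Z_t$ give

$$\widehat L_t\le\eta L+C\bigl(\ell+\ell^{3/2}\sqrt U/m\bigr),\qquad H_t\le b(\widehat L_t+\ln3), \tag{13}$$

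where $C$ does not depend on $C_3$. Since $m\ge\ell$, we have $\ell^{3/2}\sqrt U/m\le\sqrt{\ell U}\le U/\sqrt{C_3}$. So (13) implies $H_t\le U-b$ when $C_3$ is large enough.

By induction, (13) holds at $t=T$. The theorem now follows from (5) and $\ell^{3/2}\sqrt U/m\le\sqrt{C_3}\,(\ell^{3/2}\sqrt L/m+\ell)$. □

## 6. Further research

### 6.1. Optimality

We do not know whether the factor $\ln^{3/2}(T/\epsilon)$ in Theorem 2 can be removed, or what the right dependence on $\epsilon$ is. In particular, it is open how large $m$ must be for (1) to hold with no additive term. It would also be interesting to find $R(T,m,p)$ for $p$ close to 1, where our lower bound does not apply.

### 6.2. Computational efficiency

Our results concern information, and we make no claim about running time. However, the strategy of Theorem 1 uses only the $O(m^2)$ mixed moments $\mathbf EM_t^iV_t^j$, evaluated at candidate forecasts and outcomes. Are there natural structured pools, such as the Bayesian networks suggested by Vovk (1999), for which these moments are easier to compute than the predictions of the AA?
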